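# Primal and dual convergence of a damped Newton barrier method for linear programming with arbitrary vanishing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method that makes one damped Newton step on the logarithmic barrier function

$$f(x,r_k)=c^{\mathrm T}x-r_k\sum_i\ln(b_i-A_ix)$$

and then changes $r_k$. Suppose that the linear program $\min\{c^{\mathrm T}x:Ax\le b\}$, with $c\neq0$, has a nonempty bounded optimal set. We prove that, from any strictly feasible point and for every sequence $r_k\to0^+$, monotone or not, the iterates converge to an optimal solution and the Newton multipliers converge to the analytic center of the dual optimal set. Neither nondegeneracy nor proximity to the central path is assumed. The result extends to non-summable steps whose Newton steplength $t\le1$ and fraction $\nu$ of the way to the boundary satisfy $t+3\nu\le2$, and this bound is exact for the dual statement. For damped Newton steps we also find the exact rate of convergence, provided $r_{k+1}/r_k$ has a limit and at least three constraints are active on the whole optimal set. With one quadratic constraint in place of the linear ones, every summable sequence $r_k$ can fail.

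**Key words.** Newton's method – logarithmic barrier – linear programming – degeneracy

## 1. Introduction and main results

Let $A$ be an $m\times n$ matrix of rank $n$ with rows $A_i$, let $c\ne0$, and suppose that the linear program

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x:Ax\le b\}\tag{P}$$

has a nonempty optimal set $\mathcal S(P)$, with optimal value $\omega^*$. We write $s(x)=b-Ax$, call $x$ *interior* if $s(x)>0$, and assume that interior points exist. Barrier methods replace (P) by the minimization of

$$f(x,r)=c^{\mathrm T}x-r\sum_{i=1}^m\ln s_i(x).$$

Let $I_0=\{i:s_i(x)=0\text{ for all }x\in\mathcal S(P)\}$ and $q=|I_0|$. When $\mathcal S(P)$ is bounded, the minimizers of $f(\cdot,r)$ form the *central path*. As $r\to0$ this path tends to the *analytic center* $x^*$, which maximizes $\prod_{i\notin I_0}s_i(x)$ over $\mathcal S(P)$.

The classical theory couples the choice of $r$ to the position of the iterate. Short-step methods start near the central path and reduce $r$ by a relative amount of order $1/\sqrt m$ per Newton step. Large-update methods return to the path before reducing $r$ again, and potential reduction methods compute $r$ from a bound on the optimality gap [8, 10, 15, 16].

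Alvarez and Cominetti [2] asked whether such tracking is needed for convergence, or whether a fixed amount of descent for each parameter value is enough. For the exponential penalty they showed that one inexact proximal step per value suffices, whatever the sequence $r_k\to0$. A proximal step, however, is itself a nonlinear minimization. We answer the same question for the Newton barrier method [7], where a step costs one linear system. Let $H(x)=\sum_iA_i^{\mathrm T}A_i/s_i(x)^2$ and consider

$$x^{k+1}=x^k-\lambda_kH(x^k)^{-1}\nabla f(x^k,r_k),\tag{NB}$$

with $\lambda_k>0$ and $r_k\ge0$. Put $s^k=s(x^k)$ and $\delta_k=[\nabla f(x^k,r_k)^{\mathrm T}H(x^k)^{-1}\nabla f(x^k,r_k)]^{1/2}$. We measure the step by the three numbers

$$t_k=\lambda_kr_k,\qquad \alpha_k=\lambda_k(r_k+\delta_k),\qquad \nu_k=\max_i\frac{A_i(x^{k+1}-x^k)}{s_i^k}.$$

Since $\nabla^2f(\cdot,r)=rH$, the number $t_k$ is the Newton steplength. The choice $\alpha_k=1$ is the damped Newton step of Nesterov and Nemirovskii [15] for $f(\cdot,r_k)/r_k$. When positive, $\nu_k$ is the fraction of the way to the boundary covered by the step. Our main result is the following.

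**Theorem 1.** *Let $x^k$ be a sequence of interior points satisfying* (NB) *with*

(a) $r_k\to0$,

(b) $\sum\alpha_k=\infty$,

(c) *for each $k$, either $\alpha_k\le1$ (a short step), or $t_k\le1$ and $t_k+3\nu_k\le2$ (a long step).*

*Then $c^{\mathrm T}x^k\to\omega^*$ and $\operatorname{dist}(x^k,\mathcal S(P))\to0$. Moreover:*

(i) *if $\sum t_k<\infty$, then $x^k$ converges to a point in the relative interior of $\mathcal S(P)$;*

(ii) *if $\sum t_k=\infty$, then $x^k\to x^*$ when $\mathcal S(P)$ is bounded, and $\|x^k\|\to\infty$ otherwise.*

*In particular, $x^k$ converges to an optimal solution whenever $\mathcal S(P)$ is bounded.*

If $x^0$ is interior and all $r_k>0$, condition (c) keeps the iterates interior. Both (b) and (c) hold for the damped Newton step, and also for the longest step that (c) allows. For these two methods the only hypothesis on the parameters is $r_k\to0$. They may fall arbitrarily fast, rise infinitely often, or be chosen adversarially from the iterates.

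Earlier results with this freedom concern proximal steps and the steepest descent flow [2, 3, 4]. It cannot be taken for granted for cheaper steps: with one Sinkhorn sweep per temperature in optimal transport, for instance, every summable schedule can fail [11].

The other closely related work concerns the limiting case $r_k\equiv0$ of (NB), which is Dikin's affine scaling method [5]. Its convergence on degenerate problems was proved by Tseng and Luo [19] for very small steps, by Tsuchiya [20] for $\alpha_k=1/8$, and by Tsuchiya and Muramatsu [21] for a fixed fraction $\nu_k\le2/3$ (see also [13]). Dikin and Roos [6] treated $\alpha_k=1$ for homogeneous problems. Some restriction like (c) is needed, since the fraction $0.999$ can produce a non-optimal limit [12]. In affine scaling the objective decreases at every step, and convergence of the iterates is known before optimality is discussed [19]. Neither fact is available when $r_k$ is arbitrary.

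Now consider the dual problem

$$\min_{\mu\in\mathbb R^m}\{b^{\mathrm T}\mu:c+A^{\mathrm T}\mu=0,\ \mu\ge0\}.\tag{D}$$

Its optimal set $\mathcal S(D)$ is nonempty and bounded, and its analytic center $\mu^*$ maximizes $\prod_{i\in I_0}\mu_i$ over $\mathcal S(D)$. The linear system solved in (NB) supplies the Newton multipliers

$$\mu_i^k=\frac{r_k}{s_i^k}+\frac{A_i(x^{k+1}-x^k)}{\lambda_k(s_i^k)^2},\qquad i=1,\dots,m.\tag{1}$$

They satisfy $c+A^{\mathrm T}\mu^k=0$ but may have negative entries.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mu^k\to\mu^*$. If $q\ge3$, then also*

$$\frac{\mu_i^*s_i^k}{c^{\mathrm T}x^k-\omega^*}\to\frac1q\qquad\text{for all }i\in I_0.\tag{2}$$

The dual results for proximal penalty methods in [1, 2] need hypotheses beyond those for primal convergence; in [2] the sequence $r_k$ must be nonincreasing with a controlled decay. Theorem 2 needs none. Relation (2) says that the vanishing slacks acquire the proportions they have on the central path, although the method does nothing to enforce this. It leads to an exact rate.

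**Theorem 3.** *In addition to the assumptions of Theorem 1, suppose that $\mathcal S(P)$ is bounded, $q\ge3$, $\alpha_k=1$ and $r_k>0$ for all $k$, and $r_{k+1}/r_k\to\vartheta$. Then*

$$\frac{c^{\mathrm T}x^{k+1}-\omega^*}{c^{\mathrm T}x^k-\omega^*}\to\max\Big\{\vartheta,\ 1-\frac1{\sqrt q}\Big\}.$$

*If $\vartheta>1-1/\sqrt q$, then $x^k\to x^*$.*

So, in this setting, reducing the parameter too fast costs nothing in asymptotic rate. All our results are asymptotic and assume exact linear solves; we claim no complexity bound. In Sect. 5 we show that the bound $t+3\nu\le2$ is exact for Theorem 2 at every $t\in[0,1]$, and that Theorem 1 fails for a convex quadratic constraint.

The proof uses Tsuchiya's local version [20] of Karmarkar's potential function [10], as do [13, 21]. Two further ingredients handle arbitrary parameters. The first is Lemma 3, which identifies the relevant face without knowing that the iterates converge, or even that they are bounded. The second is Lemma 5, which controls the potential for every mixture of the descent and centering directions.

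## 2. Proof of Theorem 1: primal convergence

### 2.1. General estimates for the Newton direction

Norms are Euclidean, $e$ is the vector of ones, and $e_J$ is the indicator vector of an index set $J$. For other vectors and matrices a subscript $J$ selects the rows in $J$. A *multiplier* is any $y\in\mathbb R^m$ with $c+A^{\mathrm T}y=0$.

At an interior point $x$, let $S=\operatorname{diag}(s(x))$, let $\Pi=S^{-1}AH^{-1}A^{\mathrm T}S^{-1}$ be the orthogonal projection onto the range of $S^{-1}A$, and set

$$p=-S^{-1}AH^{-1}c,\qquad h=\Pi e.$$

Then $p\ne0$, the vector $S^{-1}p$ is a multiplier, and $p=\Pi Sy$ for every multiplier $y$. Also $\|h\|\le\sqrt m$, $p^{\mathrm T}h=p^{\mathrm T}e$ and $A^{\mathrm T}S^{-1}(e-h)=0$.

We use the following theorem of Dikin, Stewart and Todd [17, 18, 22]: *if $L$ has full column rank, then $(L^{\mathrm T}\Lambda L)^{-1}L^{\mathrm T}\Lambda$ is bounded as $\Lambda$ ranges over the positive definite diagonal matrices.* Parts (i) and (ii) of the next lemma are known consequences, (ii) being due to Tseng and Luo [19].

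**Lemma 1.** *There are a constant $C$ and a finite set $V\subset\mathbb R$ such that, at every interior point and for every $i$,*

(i) $|p_i|\le Cs_i$,

(ii) $s_i|p_i|\le C\|p\|^2$,

(iii) $|1-h_i|\le Cs_i$,

(iv) $|c^{\mathrm T}x-\omega-p^{\mathrm T}e|\le C\|p\|^2$ *for some $\omega\in V$.*

*Proof.* The matrix $W=H^{-1}A^{\mathrm T}S^{-2}$ is bounded, and $S^{-1}p=-W^{\mathrm T}c$. This is (i).

The vector $d=H^{-1}c/\|p\|^2$ minimizes $\|S^{-1}Ad\|$ subject to $c^{\mathrm T}d=1$. Write $d=c/\|c\|^2+Zz$, where the columns of $Z$ form a basis of $c^\perp$. The quoted theorem with $L=AZ$ bounds $z$, and hence $d$. Since $Sp=-\|p\|^2Ad$, we get (ii).

Let $J=\{i:s_i\le\epsilon\}$. The distance from $b_J$ to the range of $A_J$ is at most $\epsilon\sqrt m$. There are finitely many index sets, so we can fix $\epsilon>0$, independently of $x$, so small that this distance must be zero. For each $J$ that occurs, fix $x^J$ with $A_Jx^J=b_J$, and let $V$ be the set of values $c^{\mathrm T}x^J$. Put $\bar s=s(x^J)$. Then $S^{-2}\bar s$ is bounded, since $\bar s_J=0$ and $s_i>\epsilon$ outside $J$. The vector $e-S^{-1}\bar s=S^{-1}A(x^J-x)$ lies in the range of $\Pi$. Therefore

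$$S^{-1}(e-h)=S^{-1}(I-\Pi)S^{-1}\bar s=(I-W^{\mathrm T}A^{\mathrm T})S^{-2}\bar s,$$

which proves (iii). The scalar product of the same vector with $p$ gives

$$p^{\mathrm T}e-(Sp)^{\mathrm T}S^{-2}\bar s=c^{\mathrm T}x-c^{\mathrm T}x^J,$$

so (iv) follows from (ii). □

From now until the end of Sect. 4 the assumptions of Theorem 1 are in force. We often omit the index $k$ and mark the next iterate by $+$. The symbols $O$ and $o$ refer to $k\to\infty$, with constants that may depend on the sequence.

Put $v=S^{-1}A(x^+-x)$ and $\pi=\lambda\|p\|^2>0$. Then (NB) and (1) give

$$v=\lambda p-th,\qquad s_i^+=s_i(1-v_i),\qquad c^{\mathrm T}x^+=c^{\mathrm T}x-\pi+t\,p^{\mathrm T}e,\tag{3}$$

$$\mu=S^{-1}p+rS^{-1}(e-h),\qquad \lambda s_i\mu_i=v_i+t.\tag{4}$$

Moreover $\delta=\|p-rh\|$, $\alpha=t+\|v\|$ and $\nu=\max_iv_i$. A short step has $t\le1-v_i$, and a long step has $2t\le1+t\le3(1-v_i)$. In both cases

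$$t\le1,\qquad t\le\tfrac32(1-v_i)\quad\text{for all }i.\tag{5}$$

### 2.2. Splitting the constraints

**Lemma 2.** *The values $c^{\mathrm T}x^k$ have a finite limit $\omega_\infty$, and $\liminf\|p^k\|=0$. The numbers $\phi_k=c^{\mathrm T}x^k-\omega_\infty$ satisfy $\phi=O(\|p\|)$ and*

$$\phi^+=(1+t)\phi-(1+o(1))\pi.\tag{6}$$

*For large $k$ we have $\phi>0$ and $\pi\le4\phi$.*

*Proof.* By (3),

$$c^{\mathrm T}x^+-c^{\mathrm T}x\le-\lambda\|p\|\big(\|p\|-r\sqrt m\big).\tag{7}$$

If a step increases the objective, then $\|p\|<r\sqrt m$. In that case the increase is at most $mr$, and Lemma 1(iv) gives $\operatorname{dist}(c^{\mathrm T}x,V)=O(r)$. Hence the values are bounded above, and each level outside $V$ is crossed upwards only finitely often. They are also bounded below, so they converge.

Suppose that $\|p\|\ge\epsilon>0$ for all large $k$. Then eventually $\alpha\le2\lambda\|p\|$, and the right side of (7) is at most $-\epsilon\alpha/4$. This contradicts (b). Thus $\liminf\|p^k\|=0$, and Lemma 1(iv) yields $\omega_\infty\in V$.

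We claim that $p^{\mathrm T}e=\phi+O(\|p\|^2)$. This is Lemma 1(iv) for those $k$ where $\omega=\omega_\infty$. For the other large $k$, the quantity $|c^{\mathrm T}x-\omega|$ is bounded away from zero, so $\|p\|$ is too, and the claim is trivial. Since $\phi$ is bounded, the claim implies $\phi=O(\|p\|)$. Inserting it in (3) gives (6), because $t\|p\|^2=r\pi$.

For large $k$ we thus have $\phi^+\le(1+t)\phi-\pi/2$. If $\phi\le0$ at such an index, then $\phi$ is negative and decreasing afterwards, which contradicts $\phi\to0$. So $\phi>0$ eventually, and then $\pi\le4\phi$. □

**Lemma 3.** *There are a constant $K$ and a partition $\{1,\dots,m\}=N\cup B$ such that $s_i^k\le K\phi_k$ for $i\in N$ and all large $k$, while $\liminf s_i^k>0$ for $i\in B$.*

*Proof.* We first note that for each fixed $\epsilon>0$ and all large $k$,

$$s_i\ge\epsilon\quad\Longrightarrow\quad1-v_i\ge\frac1{3\sqrt m}.\tag{8}$$

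Indeed, $\lambda|p_i|\le C\pi/\epsilon\to0$. So (3) and (5) give $1-v_i\ge1-o(1)-\frac32\sqrt m\,(1-v_i)$, which implies (8).

Fix $i$, take $K=4C$, and let $\sigma=s_i-K\phi$. By (3) and Lemma 1(ii)–(iii),

$$s_i^+\ge(1+t)s_i-C\pi-Cts_i^2.$$

Combining this with (6) and $s_i^2\le2\sigma^2+2K^2\phi^2$, we obtain for large $k$

$$\sigma^+\ge(1+t)\sigma+C\pi-2Ct\sigma^2-2CK^2t\phi^2\ge\sigma+t\sigma(1-2C\sigma).$$

The last step uses $t\phi^2=O(r\pi)=o(\pi)$. So $0<\sigma\le1/(2C)$ implies $\sigma^+\ge\sigma$. If instead $\sigma>1/(2C)$, then (8) gives $\sigma^+\ge1/(6C\sqrt m)-K\phi^+$. Hence, for all large $k$,

$$\sigma>0\quad\Longrightarrow\quad\sigma^+\ge\min\Big\{\sigma,\frac1{7C\sqrt m}\Big\}.$$

It follows that either $\sigma_k\le0$ for all large $k$, or $\liminf\sigma_k>0$. □

We shall prove that $N=I_0$. Until then $q$ stands for $|N|$. Let $Y$ be the affine space of multipliers $y$ with $y_B=0$, and put $\tau=\lambda\phi$.

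**Lemma 4.**

(i) *$Y$ and $N$ are nonempty, and $c^{\mathrm T}x-\omega_\infty=y^{\mathrm T}s(x)$ for all $y\in Y$ and $x\in\mathbb R^n$.*

(ii) *For large $k$, the ratio $\pi/(\tau\phi)$ lies between two positive constants. The sequence $\tau_k$ is bounded and $\sum\tau_k=\infty$.*

(iii) *The sequence $\mu^k$ is bounded and $\mu_B^k\to0$. The projection $\hat\mu$ of $\mu$ onto $Y$ satisfies $\|\hat\mu-\mu\|=O(\|\mu_B\|)$.*

(iv) *There are vectors $d^k\to0$ with $A_Nd^k=s_N^k$. Moreover $\Pi e_N\to e_N$.*

*Proof.* The multipliers $S^{-1}p$ are bounded. Any of their cluster points along a subsequence with $p\to0$ belongs to $Y$. Since $c\ne0$, this also shows $N\neq\emptyset$. For $y\in Y$ we have $y^{\mathrm T}s(x)=c^{\mathrm T}x+b^{\mathrm T}y$ and $y^{\mathrm T}s^k\to0$, which proves (i).

For a fixed $y\in Y$ we have $\|p\|\le\|Sy\|=O(\phi)$. Together with Lemma 2, this bounds $\pi/(\tau\phi)=\|p\|^2/\phi^2$ above and away from zero. Then $\pi\le4\phi$ bounds $\tau$. By (6), $\phi^+\ge(1-O(\tau))\phi$. As $\phi$ is eventually positive and tends to zero, $\sum\tau_k=\infty$.

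By (4) and Lemma 1, $\mu=S^{-1}p+O(r)$ is bounded, and $\mu_B\to0$ because $p\to0$. The vector $\mu$ satisfies the linear equations defining $Y$ up to the residual $\mu_B$, which gives (iii).

Finally, $s_N^k=\lim_j(s_N^k-s_N^j)$ lies in the range of $A_N$. The least-norm solution $d^k$ of $A_Nd=s_N^k$ tends to zero. The vectors $S^{-1}Ad^k$ lie in the range of $\Pi$ and tend to $e_N$, which proves (iv). □

### 2.3. Decrease of the local potential

We need the following inequality, whose proof is postponed to Sect. 2.5. For $t=0$, part (i) is essentially the estimate behind the two-thirds rule of [21], and the setting of part (ii) is that of [6].

**Lemma 5.** *Let $q\ge3$ and $t\ge0$. Let $v\in\mathbb R^q$ have entries less than $1$ and mean $\bar v>-t$. Put*

$$M=1-\bar v,\qquad z=\frac{v-\bar ve}{M},\qquad G=\prod_i(1-z_i)^{1/q}\in(0,1],\qquad\eta=\frac{M\|z\|^2}{q(\bar v+t)}.$$

(i) *If $t+3\max_iv_i\le2$, then $\displaystyle\eta\ge\frac{\max_iv_i+t}{\bar v+t}\,(1-G)$.*

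(ii) *If $t+\|v\|\le1$, then $\eta\ge(1+\beta G)(1-G)$, where $\beta>0$ depends only on $q$.*

For large $k$ define the potential

$$\Psi=\sum_{i\in N}\ln(\phi/s_i)\ge-q\ln K,$$

and vectors $u,\hat u\in\mathbb R^N$ by $u_i=s_i\mu_i/\phi$ and $\hat u_i=s_i\hat\mu_i/\phi$. By Lemmas 3 and 4, these vectors are bounded, $u-\hat u\to0$, and $\sum_i\hat u_i=1$. Hence the mean $\bar u$ of $u$ tends to $1/q$. Let $w=u-\bar ue$. From (4) and Lemma 4(i),

$$v_i=\tau u_i-t\quad(i\in N),\qquad\frac{\phi^+}\phi=\sum_{i\in N}\hat u_i(1-v_i).\tag{9}$$

**Lemma 6.** *If $q\ge3$, there is $\kappa>0$ such that $\Psi^+-\Psi\le-\tau\big(\kappa\|w\|^3-o(1)\big)$.*

*Proof.* Let $\zeta=\min_{i\in N}(1-v_i)$, attained at $i=j$. We distinguish two cases according to a threshold $\zeta_0\le1/8$, chosen below.

Suppose first that $\zeta<\zeta_0$. The step is then short, so $t\le\zeta$ and $|v_i|\le\sqrt{2\zeta}\le1/2$ for every $i\ne j$, including $i\in B$. By (4), $\lambda\|\mu_B\|=O(\sqrt\zeta)$. Thus, for $i\in N\setminus\{j\}$,

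$$\tau\hat u_i=v_i+t+\lambda s_i(\hat\mu_i-\mu_i)=O(\sqrt\zeta).$$

Since $\tau u_j=v_j+t\ge7/8$ and $u$ is bounded, $1/\tau=O(1)$. Now (9) gives $\phi^+/\phi=O(\sqrt\zeta)$, whence

$$\Psi^+-\Psi\le\Big(\frac q2-1\Big)\ln\zeta+O(1).$$

The constants do not depend on $\zeta_0$, so we can fix $\zeta_0$ to make the right side at most $-1$. As $\tau\|w\|^3$ is bounded, the lemma holds for these indices.

Suppose now that $\zeta\ge\zeta_0$. We apply Lemma 5 to $v_N$, for which $\bar v+t=\tau\bar u>0$. We have $1/3\le M\le2$, because $\bar v\le2/3$ for a long step and $\bar v\le1/\sqrt q$ for a short one. Also $G\ge\zeta_0/2$, $z=\tau w/M$ and $\eta=\tau\|w\|^2/(Mq\bar u)$. By (9),

$$\frac{\phi^+}\phi=M-\tau\hat u^{\mathrm T}w=M\big(1-\eta+o(\tau)\big).$$

Since $\prod_{i\in N}(1-v_i)=(MG)^q$, it follows that

$$\Psi^+-\Psi=q\ln\frac{1-\eta+o(\tau)}G\le\frac qG(1-G-\eta)+o(\tau).\tag{10}$$

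Lemma 5 gives $1-G\le\eta/(1+\chi)$. For a long step $\chi=\max_iw_i/\bar u\ge\|w\|/(2q\bar u)$, and for a short step $\chi=\beta G\ge\beta\zeta_0/2$. As $w$ is bounded, in both cases $\chi/(1+\chi)$ is at least a fixed positive multiple of $\|w\|$. So $1-G-\eta\le-\kappa\tau\|w\|^3$ for some $\kappa>0$, and (10) completes the proof. □

Inequalities of this type will be used through the next lemma, a variant of the argument built on [2, Lemma 1].

**Lemma 7.** *Let $\Theta_k$ be bounded below, let $\xi_k\ge0$, and let $a_k\ge0$ be bounded with $\sum a_k=\infty$. Suppose that $\Theta_{k+1}-\Theta_k\le-a_k(\xi_k-o(1))$. Then $\liminf\xi_k=0$. If moreover $\limsup\Theta_k\le\Theta^*$ along every subsequence on which $\xi_k\to0$, then $\limsup\Theta_k\le\Theta^*$ along the whole sequence.*

*Proof.* The first assertion follows by summation. For the second, fix $\epsilon>0$. On the large indices with $\Theta_k>\Theta^*+\epsilon$, the numbers $\xi_k$ are bounded away from zero. Hence $\Theta_{k+1}\le\max\{\Theta_k,\Theta^*+2\epsilon\}$ for all large $k$. By the first assertion, $\Theta_k\le\Theta^*+2\epsilon$ holds infinitely often, and therefore for all large $k$. □

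### 2.4. Proof of Theorem 1

The proof consists of four claims. We shall use the elementary inequality

$$-\ln(1-\xi)\le\xi+\frac{\xi^2}{2\min\{1,1-\xi\}}\qquad(\xi<1).\tag{11}$$

*Claim 1. Some $y\in Y$ has $y_N>0$.*

If $q\ge3$, Lemmas 6 and 7 give a subsequence on which $w\to0$, that is, $u\to e/q$. On it, $\mu_i=u_i\phi/s_i\ge(1-o(1))/(qK)$ for $i\in N$. Any cluster point of $\mu^k$ along this subsequence will do.

If $A_N$ has rank one, then $Y\ne\emptyset$ implies $A_i^{\mathrm T}=-\ell_ic$ for $i\in N$ and suitable scalars $\ell_i$. Since $s_i^k$ and $\phi_k$ both tend to zero, $s_i^k=\ell_i\phi_k$, and so $\ell_i>0$. Take $y_i=1/(q\ell_i)$ for $i\in N$.

It remains to treat $q=2=\operatorname{rank}A_N$. Then $Y$ is a single point $y$, and $\mu^k\to y$. Suppose that $y_j\le0$ for some $j\in N$. Then $u_j\le o(1)$, so $s_j^+/s_j\ge1+t-o(\tau)$ by (9). On the other hand, (6) and Lemma 4(ii) give $0<\phi^+/\phi\le1+t-\kappa'\tau$ for some $\kappa'>0$. Thus, for large $k$, each step multiplies $s_j/\phi$ by at least $1+\kappa'\tau/4$. Since $\sum\tau_k=\infty$, this contradicts $j\in N$.

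*Claim 2. We have $\omega_\infty=\omega^*$, $N=I_0$ and $\operatorname{dist}(x^k,\mathcal S(P))\to0$.*

By Claim 1 and Lemma 4(i), every feasible $x$ satisfies $c^{\mathrm T}x\ge\omega_\infty$, with equality exactly when $s_N(x)=0$. For large $k$, the point $x^k+d^k$ of Lemma 4(iv) has zero slacks on $N$ and positive slacks on $B$. It is therefore optimal, and all three assertions follow.

*Claim 3. Assertion* (i) *holds.*

If $\sum t_k<\infty$, then summing (6) gives $\sum\pi_k<\infty$. By (3) and Lemma 1(ii),

$$|s_i^+-s_i|\le C\pi+\sqrt m\,ts_i.$$

This shows first that $s^k$ is bounded and then that it converges. Since $A$ has rank $n$, the sequence $x^k$ converges. Its limit has $s_N=0$ and $s_B>0$, so it lies in the relative interior of $\mathcal S(P)$.

*Claim 4. Assertion* (ii) *holds.*

Let $\Gamma(x)=-\sum_{i\in B}\ln s_i(x)$. For $i\in B$, Lemma 1(ii) gives $v_i=-th_i+O(\pi)$. Using (11), (5) and (8), we get

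$$-\ln(1-v_i)\le-th_i+\tfrac34th_i^2+O(\pi).$$

Now $e^{\mathrm T}h=\|h\|^2$, and $h_i\to1$ for $i\in N$ by Lemma 1(iii). Hence $\sum_{i\in B}h_i=\|h_B\|^2+o(1)$. Also $\phi^+-\phi\le t\phi-\pi/2$. For a sufficiently large constant $K'$, the sequence $\Theta_k=\Gamma(x^k)+K'\phi_k$ therefore satisfies

$$\Theta^+-\Theta\le-t\big(\tfrac14\|h_B\|^2-o(1)\big).\tag{12}$$

Assume $\sum t_k=\infty$. If $\mathcal S(P)$ is bounded, then $x^k$ is bounded, and its cluster points are optimal with $s_B>0$. Let $\bar x$ be a cluster point along a subsequence on which $h_B\to0$. The identity $A^{\mathrm T}S^{-1}(e-h)=0$ shows that $\sum_{i\in B}A_i^{\mathrm T}(1-h_i)/s_i$ lies in the range of $A_N^{\mathrm T}$. So does its limit $\nabla\Gamma(\bar x)$. Thus $\bar x$ minimizes $\Gamma$ on $\mathcal S(P)$, that is, $\bar x=x^*$. Lemma 7 applied to (12) now gives $\limsup\Gamma(x^k)\le\Gamma(x^*)$, so every cluster point of $x^k$ equals $x^*$.

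If $\mathcal S(P)$ is unbounded, it has a recession direction $d\ne0$. The vector $g=-S^{-1}Ad$ is nonzero, nonnegative, supported on $B$, and in the range of $\Pi$. Hence $h^{\mathrm T}g=e^{\mathrm T}g\ge\|g\|$, which gives $\|h_B\|\ge1$. By (12), $\Gamma(x^k)\to-\infty$, so $\|x^k\|\to\infty$. □

### 2.5. Proof of Lemma 5

We may assume $z\neq0$. Note that $\sum_iz_i=0$ and $1-z_i=(1-v_i)/M$.

(i) Let $\nu=\max_iv_i$. By (11) and $2(1-\nu)\ge\nu+t>0$,

$$1-G\le-\ln G\le\frac{M\|z\|^2}{2q(1-\nu)}\le\frac{M\|z\|^2}{q(\nu+t)}=\eta\,\frac{\bar v+t}{\nu+t}.$$

(ii) Let $a=\|z\|\sqrt{(q-1)/q}$. Since $\sum_iz_i=0$, we have $z_i\le a$ for all $i$. With $X=\sum_iv_i-1$, direct expansion gives

$$qM^2(1-a^2)=X^2+(q-1)(1-\|v\|^2),\qquad\frac{a^2}\eta=1+\frac{X+(q-1)t}M.\tag{13}$$

In particular $a\le1$. Put $\rho=\sqrt{1-a^2}$ and $\gamma=\sqrt{q(q-2)}$, so that $1<\gamma<q-1$. We compare both $G$ and $\eta$ with $\rho$.

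First we show that $G^q\ge\rho^2$, using an extremal configuration familiar from the analysis of Karmarkar's algorithm. We may suppose $a<1$. Let $Q$ be the quadratic polynomial that agrees with $\ln(1-\xi)$ at $\xi=a$ and is tangent to it at $\xi=-a/(q-1)$. The third derivative of $\ln(1-\xi)$ is negative, so the Hermite remainder formula gives $\ln(1-\xi)\ge Q(\xi)$ for $\xi\le a$. The vectors $z$ and $(a,-\frac a{q-1},\dots,-\frac a{q-1})$ have the same sum and the same norm. Therefore

$$q\ln G\ge\sum_iQ(z_i)=\ln(1-a)+(q-1)\ln\Big(1+\frac a{q-1}\Big)\ge\ln(1-a^2).\tag{14}$$

Next, $\|v\|\le1-t$ gives $1-\|v\|^2\ge t(2-t)$ and $X\le\sqrt q\,(1-t)-1$. By the first identity in (13),

$$\begin{aligned}\gamma^2M^2\rho^2-\big(X+(q-1)t\big)^2&\ge(q-3)X^2+(q-1)t\big[2(q-2)-(2q-3)t-2X\big]\\&\ge(q-3)X^2+(q-1)t\big[2(q-1-\sqrt q)(1-t)+t\big].\end{aligned}$$

This is nonnegative because $q\ge3$. The second identity in (13) now yields $a^2/\eta\le1+\gamma\rho$, that is,

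$$1-\eta\le R(\rho):=\frac{\rho(\gamma+\rho)}{1+\gamma\rho}.$$

We have $R(0)=0$ and $R(1)=1$. Since $\gamma\ge1$, for $0<\rho\le1$ we also have

$$\frac{\rho R'(\rho)}{R(\rho)}=\frac1{1+\gamma/\rho}+\frac1{1+\gamma\rho}\ge\frac2{1+\gamma}.$$

Integration gives $R(\rho)\le\rho^{2/(1+\gamma)}$. Together with (14), this shows $1-\eta\le G^{1+\beta}$, where $\beta=q/(1+\gamma)-1\in(0,1)$. By concavity $G^\beta\le1-\beta(1-G)$, and hence $\eta\ge1-G^{1+\beta}\ge(1+\beta G)(1-G)$. □

## 3. Proof of Theorem 2: dual convergence

Complementary slackness with the optimal points $x^k+d^k$ shows that $\mathcal S(D)=\{y\in Y:y\ge0\}$. By Claim 1, $\mu_N^*>0$. If $q=2=\operatorname{rank}A_N$, then $Y=\{\mu^*\}$, and Lemma 4(iii) gives $\mu^k\to\mu^*$. Otherwise $q\ge3$ or $A_N$ has rank one, and we proceed in two claims.

*Claim 5. Relation* (2) *holds.*

Suppose that $A_N$ has rank one. In the notation of Claim 1, $Y$ is given by $y_B=0$ and $\sum_{i\in N}\ell_iy_i=1$. Thus $\mu_i^*=1/(q\ell_i)$, and (2) follows from $s_i=\ell_i\phi$.

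Suppose that $q\ge3$, and let $\Psi^*=\sum_{i\in N}\ln(q\mu_i^*)$. Consider a subsequence on which $w\to0$ and $\mu\to y$. As in Claim 1, $y\in\mathcal S(D)$ and $y_N>0$. On this subsequence $\phi/s_i=\mu_i/u_i\to qy_i$ for $i\in N$, so

$$\Psi\to\sum_{i\in N}\ln(qy_i)\le\Psi^*.$$

Since $\mu^k$ is bounded, Lemmas 6 and 7 give $\limsup\Psi_k\le\Psi^*$. The $q$ positive numbers $q\mu_i^*s_i/\phi$, $i\in N$, have arithmetic mean $1$ and product $\exp(\Psi^*-\Psi)$. By the arithmetic-geometric mean inequality the product is at most $1$, so it tends to $1$. The equality case then shows that each of these numbers tends to $1$.

*Claim 6. We have $\mu^k\to\mu^*$.*

Put $\psi=\phi/q$. Claim 5 says that $S\mu^*=\psi(e_N+o(1))$. By Lemma 4(iv),

$$p=\Pi S\mu^*=\psi\big(e_N+o(1)\big).\tag{15}$$

Hence $\mu_i=p_i/s_i+O(r)\to\mu_i^*$ for $i\in N$. For $i\in B$ we already know that $\mu_i\to0=\mu_i^*$. □

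## 4. Proof of Theorem 3: the rate of convergence

We first show that

$$p-rh=(\psi-r)e_N+o(\psi+r).\tag{16}$$

If $\sum t_k<\infty$, then $t=r/(r+\delta)\to0$. As $\delta\le\|p\|+r\sqrt m$, this forces $r=o(\psi)$, and (16) follows from (15). If $\sum t_k=\infty$, then $x^k\to x^*$. The optimality condition for $x^*$ provides $y'$ with $A^{\mathrm T}y'=0$ and $y'_i=1/s_i(x^*)$ for $i\in B$. We have $\Pi Sy'=0$ and $Sy'\to e_B$, so $\Pi e_B\to0$. Thus $h\to e_N$, and (16) follows again.

Since $\alpha=1$, we have $v=(p-rh)/(r+\|p-rh\|)$. Let $\xi=\psi/r$. Using (16), (9) and $r+\sqrt q\,|\psi-r|\ge\max\{\psi,r\}$, we obtain

$$\frac{\phi^+}\phi=T(\xi)+o(1),\qquad\text{where }T(\xi)=1-\frac{\xi-1}{1+\sqrt q\,|\xi-1|}.\tag{17}$$

The function $T$ is strictly decreasing, with $T(1)=1$ and $T(\infty)=1-1/\sqrt q>0$. The function $F(\xi)=\xi T(\xi)$ is increasing on $(0,\infty)$, since for $d\ge0$

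$$F(1\pm d)=1\pm\frac{(\sqrt q\mp1)d^2}{1+\sqrt q\,d}.$$

By (17), $\xi_{k+1}=F(\xi_k)/\vartheta_k$ with positive numbers $\vartheta_k\to\vartheta$. As $r_k\to0$, we have $\vartheta\le1$. Let $\xi^*\in[1,\infty]$ solve $T(\xi^*)=\max\{\vartheta,1-1/\sqrt q\}$.

If $0<a<\xi^*$, then $T(a)/\vartheta_k\ge1+\epsilon$ for some $\epsilon>0$ and all large $k$. For such $k$, the inequality $\xi_k\le a$ implies $\xi_{k+1}\ge(1+\epsilon)\xi_k$, while $\xi_k\ge a$ implies $\xi_{k+1}\ge F(a)/\vartheta_k\ge a$. So $\xi_k\ge a$ eventually. Symmetrically, $\xi_k\le a$ eventually if $\xi^*<a<\infty$. Hence $\xi_k\to\xi^*$, and (17) gives the rate.

If $\vartheta>1-1/\sqrt q$, then $\xi^*$ is finite, so $\delta=O(r)$ and $t_k$ is bounded away from zero. Theorem 1(ii) gives $x^k\to x^*$. □

## 5. Two limits of the results

The first example shows that the long-step bound in (c) is exact for Theorem 2. For $t=0$, the sharpness of $\nu=2/3$ is due to Hall and Vanderbei [9].

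**Proposition 1.** *Let $t\in[0,1]$ and $\nu<1$ satisfy $t+3\nu>2$. For the program*

$$\min\{x_2:\ x_2+x_1\ge0,\ \ x_2-x_1\ge0,\ \ x_2\ge0\}$$

*there is an interior sequence satisfying* (NB), (a) *and* (b), *with $t_k=t$ and $\nu_k=\nu$ for all $k$, such that $\mu^k$ does not converge to $\mu^*$.*

*Proof.* Here $\mu^*=(\frac13,\frac13,\frac13)$, and $h=e$ because $b=0$. With $\xi=x_1/x_2\in(-1,1)$ we have

$$\mu=S^{-1}p=\frac{(1,\ 1,\ 1+\xi^2)}{3+\xi^2},$$

since this vector is a multiplier whose image under $S^2$ lies in the range of $A$. Let $\theta=(\nu+t)/(1+|\xi|)$, and choose $\lambda=\theta(3+\xi^2)/x_2$ and $r=t/\lambda$. Then $v=\theta(1+\xi,1-\xi,1+\xi^2)-te$ has largest entry $\nu$, and

$$x_1^+=(1+t-2\theta)x_1,\qquad x_2^+=\big(1+t-\theta(1+\xi^2)\big)x_2.$$

Since $(1+\xi^2)/(1+|\xi|)\ge4/5$ and $\nu>1/3$, we get $x_2^+\le\frac{14}{15}x_2$. Thus (a) holds, and (b) holds because $\alpha_k\ge\nu$.

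As $\xi\to0$, the ratio $\xi^+/\xi$ tends to $(1-t-2\nu)/(1-\nu)<-1$. So $\xi_k\to0$ is possible only if some $\xi_k$ equals zero. The map $\xi\mapsto\xi^+$ is rational and nonconstant on each side of zero, so this happens for at most countably many $\xi_0$. For all other $\xi_0$, the sequence $\mu^k$ does not tend to $\mu^*$. □

The second example shows that Theorem 1 depends on the constraints being linear. Muramatsu [14] found this kind of failure for affine scaling in semidefinite programming. It persists under centering for every summable schedule, including arbitrarily slow geometric ones.

**Proposition 2.** *Consider $\min\{x_2:x_1^2/2\le x_2\}$, and let $f(x,r)=x_2-r\ln s$ with $s=x_2-x_1^2/2$. For every summable sequence $r_k>0$ there is an interior starting point from which the method making one damped Newton step per parameter converges to a non-optimal point.*

*Proof.* Put $\ell=\sqrt s$. Represent a displacement $d$ by the coordinates $\sigma=(d_2-x_1d_1)/s$ and $\xi=d_1/\ell$. In these coordinates the Hessian of $-\ln s$ is the identity, and the gradient of $f(\cdot,r)$ is $g=(s-r,\ x_1\ell)$. The damped Newton step is therefore $(\sigma,\xi)=-g/(r+\|g\|)$, and

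$$s^+=s(1+\sigma-\xi^2/2),\qquad|x_1^+-x_1|\le\ell.$$

Suppose that $x_1\ge30$ and $\ell\le x_1/20$. If $r\le x_1\ell/20$, then $\sigma\le1/20$ and $|\xi|\ge10/11$, so $\ell^+\le\frac45\ell$. Otherwise $\ell<2r/3$, and $\ell^+\le\sqrt2\,\ell\le r$. In both cases $\ell^+\le\frac45\ell+r$.

Let $E=1+\sum r_k$, and start from $s=1$, $x_1=35E$. By induction, $\ell_k\le1+\sum_{j<k}r_j\le E$, $\sum_{j\le k}\ell_j\le5E$ and $x_1^k\ge30E$ for all $k$. Hence $x^k$ converges to a boundary point with $x_1\ge30$, whereas the only optimal solution is the origin. □
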